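\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\emax}{\eta_{\max}}

\title{When Variety among Ensemble Teachers Helps in On-line Learning:\\ General Inputs and General Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Miyoshi and Okada found that a linear student benefits from numerous and varied teachers if its learning rate $\eta$ is below one, and suffers from them if $\eta$ is above one. They assumed white Gaussian inputs, infinite dimension and the squared loss. We give necessary and sufficient conditions for such a reversal law, first on the inputs and then on the loss.

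For the squared loss we treat every dimension, every ensemble, every order of the teachers and every input distribution with finite fourth moments. In general there are two sharp thresholds, and half the stability limit always lies between them. They coincide if and only if $\av{\|x\|^2xx^\top}$ is proportional to $\av{xx^\top}$.

In the original thermodynamic limit we classify all even convex losses of polynomial growth. A reversal point independent of the teachers exists only for the squared loss, possibly with a dead zone. The absolute loss is the only one without any reversal. With it, more teachers and more variety reduce the error at every learning rate and at every time.

\medskip
keywords: ensemble teachers, on-line learning, generalization error, learning rate, convex loss

\section{Introduction}
A learning machine, called the student, has to recover a rule from input-output pairs supplied by a teacher. It may keep these pairs and return to them, as in batch learning, or make one correction per pair and move on, as in on-line learning. Since each new input is independent of the current student, the second scheme can often be solved exactly \cite{Saad}.

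Often the pairs come from several imperfect sources. Miyoshi and Okada \cite{MO} modelled this by placing $K$ linear ensemble teachers around a true teacher. They took white Gaussian inputs and the squared loss, consulted the teachers in turn or at random, and let the dimension $N$ tend to infinity with $K$ fixed. The steady error then decreases with the number and the variety of the teachers for $0<\eta<1$, and increases with them for $1<\eta<2$. We call this the \emph{reversal law}. They also showed that independently generated teachers align the student with the true teacher as $\eta\to0$ and $K\to\infty$. Later studies treated sign perceptrons \cite{UMO}, mobile teachers \cite{HH} and a modified perceptron rule \cite{HM}. Recent work on imperfect supervision concerns a misspecified teacher \cite{HaraHino} and the choice of supervisors for a given linear learner \cite{LiCai}.

Our tools come largely from the theory of adaptive filters and stochastic gradient descent. Second-moment recursions and weighted norms are standard there \cite{Sayed}, including for periodic non-Gaussian data \cite{ST}. The stability limit used below is that of D\'efossez and Bach \cite{DB}; see also \cite{BM,Val}. The steady-state equation for a nonlinear update and a single noisy teacher appears in \cite{AS}, and its solution for the sign update goes back to \cite{MC}. For inputs of constant length, the sign of the gain defined below can also be read from the energy identity of the Widrow--Hoff rule \cite{HSK,CLW}. To our knowledge, none of these works determines the inputs or the losses for which the reversal law is true.

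This paper determines both. For arbitrary inputs we find two sharp thresholds and characterize when they merge (Theorem~\ref{th:inputs}). When they merge, we obtain the exact dependence on the number and the variety of the teachers at finite $N$. If the inputs are also white, the law holds at every step and for each pair of teachers separately (Theorem~\ref{th:balanced}). We then divide the convex losses into three classes (Theorem~\ref{th:losses}), and show that the absolute loss removes the reversal along the whole learning curve (Theorem~\ref{th:abs}). The law of \cite{MO} is a special case of both Theorem~\ref{th:balanced} and Theorem~\ref{th:losses}.

\section{Model}
The true teacher $A$, the ensemble teachers $B_1,\dots,B_K$ and the student $J$ are vectors in $\mathbb R^N$. On an input $x$ they answer $A\cdot x+n_A$, $B_k\cdot x+n_B$ and $J\cdot x+n_J$. The noises are independent, are drawn afresh at each step, and have mean zero and variances $\sigma_A^2,\sigma_B^2,\sigma_J^2$. The inputs $x^m$ are independent and identically distributed. We denote a mean by $\av{\cdot}$ and put
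\[
\Sigma=\av{xx^\top},\quad \|v\|_\Sigma^2=v^\top\Sigma v,\quad
\sigma^2=\sigma_B^2+\sigma_J^2,\quad \bar B=\frac1K\sum_kB_k .
\]

At step $m=0,1,\dots$ the student consults $B^m=B_{k_m}$ and is updated by
\begin{equation}
J^{m+1}=J^m+\eta f(r^m)x^m,\qquad r^m=(B^m-J^m)\cdot x^m+n_B^m-n_J^m .
\label{eq:rule}
\end{equation}
The sequence $(k_m)$ is the \emph{order}. The teachers are used \emph{in turn} if $k_m=(m\bmod K)+1$, and \emph{at random} if the $k_m$ are independent and uniform. The vectors $A,B_k,J^0$ may be fixed, or random with finite second moments. This family of vectors, the order, the inputs and the noises are mutually independent.

The function $f$ is odd, nondecreasing, not identically zero and of at most polynomial growth. Thus Eq.~\eqref{eq:rule} is the gradient method for an even convex loss. The squared loss gives $f(r)=r$ and the absolute loss gives $f(r)=\sgn r$. We study two settings.

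\paragraph{Setting I: general inputs.}
Here $f(r)=r$, while $N$, $K$, the teachers and the order are arbitrary. We assume $\av{\|x\|^4}<\infty$ and $\Sigma\succ0$. The latter can always be arranged by restricting to the span of the inputs. We call the inputs \emph{balanced} if, for some number $\kappa$,
\begin{equation}
\av{\|x\|^2xx^\top}=\kappa\Sigma .
\end{equation}
Inputs of constant length are balanced with $\kappa=\|x\|^2$, whatever $\Sigma$ is. The inputs $x\sim\mathcal N(0,I/N)$ of \cite{MO} are balanced with $\kappa=1+2/N$.

\paragraph{Setting II: general losses.}
Here $f$ is arbitrary, and the other conditions are those under which the reversal law was obtained in \cite{MO}. The noises are Gaussian, $x\sim\mathcal N(0,I/N)$, the teachers are used in turn or at random, and $N\to\infty$ with $K$ fixed. Write $[v,w]=v\cdot w/N$. In the limit, in probability,
\begin{gather*}
[A,A]=[B_k,B_k]=[J^0,J^0]=1,\qquad [A,J^0]=[B_k,J^0]=0,\\
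[A,B_k]=R_B,\qquad [B_k,B_{k'}]=q\quad(k\ne k').
\end{gather*}
The number and the variety of the teachers will enter only through
\begin{equation}
V=(1-q)\Bigl(1-\frac1K\Bigr).
\end{equation}
We have $[B_k,\bar B]=[\bar B,\bar B]=1-V$, so $0\le V\le1$. We put $U=V+\sigma^2$ and assume $U>0$.

\section{Theory}
\subsection{Generalization error}
The generalization error of the student is half the mean squared difference between its answer and that of the true teacher on a new input. It equals
\[
\tfrac12\bigl(\|J-A\|_\Sigma^2+\sigma_A^2+\sigma_J^2\bigr).
\]
Learning affects only the first term. In Setting I we therefore study
\[
E_J^m=\av{\|J^m-A\|_\Sigma^2},\qquad E_B^m=\av{\|B^m-A\|_\Sigma^2},
\]
and a long overline denotes the average over $m=0,\dots,M-1$. In Setting II, $E_J(t)$ denotes the limit in probability of $\|J^m-A\|^2/N$ at $m=\lfloor tN\rfloor$.

\subsection{Recurrence relations for general inputs and their solution}
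We work in Setting I. On symmetric matrices define
\begin{align*}
\cL(X)&=\Sigma X+X\Sigma,& \cL_\eta(X)&=\cL(X)-\eta\Sigma X\Sigma,\\
\cT(X)&=\av{(x^\top Xx)\,xx^\top},& \cT_0(X)&=\cT(X)-\Sigma X\Sigma .
\end{align*}
These maps are self-adjoint for the inner product $\tr(XY)$. The formulas
\[
\cT_0(X)=\av{(xx^\top-\Sigma)X(xx^\top-\Sigma)},\qquad
\cL^{-1}(X)=\int_0^\infty e^{-s\Sigma}Xe^{-s\Sigma}ds
\]
show that $\cT_0$ and $\cL^{-1}$, like $\cT$, preserve positive semidefiniteness. Following \cite{DB}, define
\begin{equation}
\frac1{\emax}=\max_{X\ne0}\frac{\tr(X\cT(X))}{\tr(X\cL(X))}
=\max_{X\ne0}\frac{\av{(x^\top Xx)^2}}{2\tr(\Sigma X^2)} .
\label{eq:emax}
\end{equation}
Replacing $X$ by $(X^2)^{1/2}$ preserves the denominator and does not lower the numerator. Hence there is a maximizer $W\succeq0$, and it satisfies
\begin{equation}
\cL(W)=\emax\cT(W).
\label{eq:W}
\end{equation}

Let $0<\eta<\emax$. Testing Eq.~\eqref{eq:emax} on $X=vv^\top$, with $v$ a top eigenvector of $\Sigma$, gives $\emax\le2/\|\Sigma\|$. Therefore $\|I-\eta\Sigma\|<1$. It follows that $\cL_\eta$ is invertible, because $\eta\cL_\eta(X)=X-(I-\eta\Sigma)X(I-\eta\Sigma)$. The map $\cL^{-1}\cT$ has spectral radius $1/\emax$, so we may define
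\begin{align}
P&=(\cL-\eta\cT)^{-1}(\Sigma)=\frac12\sum_{n\ge0}(\eta\cL^{-1}\cT)^n(I),\label{eq:P}\\
H&=\cL_\eta(I-P)=\Sigma-\eta\Sigma^2-\eta\cT_0(P).\label{eq:H}
\end{align}
The last equality uses $\cL-\eta\cT=\cL_\eta-\eta\cT_0$. By the series, $P\succeq I/2$ and $P$ is nondecreasing in $\eta$. The same series shows that $(\cL-\eta\cT)^{-1}$ preserves positive semidefiniteness.

Let $\mu^m$ and $C^m$ be the mean and the covariance of $J^m$ over the inputs and the noises only. Put $d^m=B^m-\mu^m$ and $z^m=J^m-\mu^m$. Then
\begin{align}
\mu^{m+1}&=\mu^m+\eta\Sigma d^m,\label{eq:mu}\\
z^{m+1}&=(I-\eta xx^\top)z^m+\eta(xx^\top-\Sigma)d^m+\eta(n_B-n_J)x,\nonumber
\end{align}
where the input and the noises are those of step $m$. The three terms of $z^{m+1}$ are uncorrelated, since $z^m$, $x$ and the noise are independent and $z^m$ and the noise have mean zero. Writing $d=d^m$, we obtain
\begin{equation}
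C^{m+1}=C^m-\eta(\cL-\eta\cT)(C^m)+\eta^2\cT_0(dd^\top)+\eta^2\sigma^2\Sigma .
\label{eq:C}
\end{equation}
This relation holds for every $\eta$. For $\eta\ge\emax$, it and Eq.~\eqref{eq:W} show that $\tr(WC^m)$ grows by at least $\eta^2\sigma^2\tr(W\Sigma)$ per step, so a noisy student diverges. For $\eta<\emax$, Eqs.~\eqref{eq:mu} and \eqref{eq:C} give
\begin{align}
\|\mu^{m+1}-A\|^2-\|\mu^m-A\|^2
&=\eta\bigl\{\|B^m-A\|_\Sigma^2-\|\mu^m-A\|_\Sigma^2\nonumber\\
&\qquad-d^\top(\Sigma-\eta\Sigma^2)d\bigr\},\label{eq:s1}\\
\tr(PC^{m+1})-\tr(PC^m)
&=\eta\bigl\{-\tr(\Sigma C^m)+\eta\,d^\top\cT_0(P)d\nonumber\\
&\qquad+\eta\sigma^2\tr(\Sigma P)\bigr\}.\label{eq:s2}
\end{align}
Since $\|I-\eta\Sigma\|<1$, both $\|\mu^m\|$ and $\|d^m\|$ are bounded by a constant times $\|J^0\|+\max_k\|B_k\|$. Since $\Sigma\succeq\varepsilon P$ for some $\varepsilon>0$, Eq.~\eqref{eq:s2} then shows that $\av{\tr(PC^m)}$ is bounded. Thus $\emax$ is the stability limit.

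Now add Eqs.~\eqref{eq:s1} and \eqref{eq:s2}, take means and sum over $m$. The left side telescopes, and $E_J^m=\av{\|\mu^m-A\|_\Sigma^2+\tr(\Sigma C^m)}$. The result is
\begin{equation}
\overline{E_J}=\overline{E_B}+\eta\sigma^2\tr(\Sigma P)-g_M+O(1/M),\qquad
g_M=\overline{\av{(d^m)^\top Hd^m}} .
\label{eq:balance}
\end{equation}
With a single teacher, $d^m\to0$ and $g_M\to0$. The first two terms on the right are therefore the steady errors of $K$ students who each follow one teacher, averaged with the frequencies of use. We call $g_M$ the \emph{gain} from mixing the teachers, and write $g$ for its limit when it exists.

For teachers used at random the gain has a closed form. Let
\[
D=\frac1K\sum_k\av{(B_k-\bar B)(B_k-\bar B)^\top}.
\]
Given the teachers and the past, $B^m-\bar B$ has mean zero. By Eq.~\eqref{eq:mu}, the second-moment matrix of $\mu^m-\bar B$ converges to the solution $X$ of $\cL_\eta(X)=\eta\Sigma D\Sigma$, and that of $d^m$ converges to $D+X$. Since $\cL_\eta(D+X)=\cL(D)$, Eq.~\eqref{eq:H} yields
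\begin{equation}
g=\tr\bigl(D\,\cL(I-P)\bigr)=\tr(D\Sigma)-\eta\tr\bigl(D\,\cT(P)\bigr).
\label{eq:grand}
\end{equation}
The term $\tr(D\Sigma)$ is the ensemble ambiguity of Krogh and Vedelsby \cite{KV}.

\subsection{Differential equations for general losses}
We turn to Setting II. With $Z\sim\mathcal N(0,1)$ and $S>0$, put
\[
\alpha(S)=\frac{\langle Zf(\sqrt S Z)\rangle}{\sqrt S},\qquad
\beta(S)=\langle f(\sqrt SZ)^2\rangle,\qquad \Phi(S)=\frac{\beta(S)}{\alpha(S)} .
\]
Up to powers of $S$, the positive functions $\alpha$ and $\beta$ are Laplace transforms in $1/S$. All three functions are therefore real analytic.

Let $S_k=[B_k-J,B_k-J]+\sigma^2$. Appendix~\ref{ap:limit} proves that the order parameters converge in probability to the solution of
\begin{align}
\frac{d[w,J]}{dt}&=\frac\eta K\sum_k\alpha(S_k)[w,B_k-J],\qquad w=A,B_1,\dots,B_K,\label{eq:ode1}\\
\frac{d[J,J]}{dt}&=\frac1K\sum_k\bigl\{2\eta\alpha(S_k)[J,B_k-J]+\eta^2\beta(S_k)\bigr\},\label{eq:ode2}
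\end{align}
uniformly on each compact time interval on which that solution exists. Substitution and uniqueness show that the solution is $[A,J]=R_B\theta$, $[B_k,J]=(1-V)\theta$ and $S_k=S$, where
\begin{equation}
\frac{d\theta}{dt}=\eta\alpha(S)(1-\theta),\qquad
\frac{dS}{dt}=\eta\alpha(S)\bigl\{\eta\Phi(S)-2(S-U)\bigr\},
\label{eq:red}
\end{equation}
with $\theta(0)=0$ and $S(0)=2+\sigma^2$. We always have $S>U$, because this holds initially and $dS/dt>0$ at $S=U$. From $[J,J]=S-\sigma^2-1+2(1-V)\theta$ we get
\begin{equation}
E_J=S-\sigma^2+2(1-V-R_B)\theta .
\label{eq:EJ}
\end{equation}

A \emph{steady state} of Eq.~\eqref{eq:red} has $\theta=1$ and
\begin{equation}
2(S-U)=\eta\Phi(S).
\label{eq:steady}
\end{equation}
We call it \emph{stable} if $\eta\Phi'(S)<2$. Appendix~\ref{ap:stab} shows that this is exactly linear stability in the full system \eqref{eq:ode1}--\eqref{eq:ode2}. Differentiating Eq.~\eqref{eq:steady} at fixed $\eta$, $\sigma^2$ and $R_B$ gives $dS/dV=2/(2-\eta\Phi')$. Hence, along a branch of stable steady states,
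\begin{equation}
\frac{dE_J}{dV}=-2\,\frac{1-\eta\Phi'(S)}{2-\eta\Phi'(S)} .
\label{eq:slope}
\end{equation}
We say that variety \emph{helps} at such a state if this derivative is negative, and \emph{hurts} if it is positive.

\section{Results and Discussion}
We first determine what becomes of the reversal law for general inputs.

\begin{theorem}\label{th:inputs}
In Setting I there are numbers $\eta_\pm$, depending only on the input distribution, with
\[
0<\eta_-\le\emax/2\le\eta_+\le\emax
\]
and with the following properties for $0<\eta<\emax$.
\begin{enumerate}
\item[(a)] If $\eta<\eta_-$, then $g_M\ge0$ for every ensemble and every order. If $\eta>\eta_+$, then $g_M\le0$ for every ensemble and every order. In both cases
\[
|g_M|\ge c\,\overline{\av{\|B^{m+1}-B^m\|^2}}-O(1/M),
\]
where $c>0$ depends only on $\eta$ and the input distribution.
\item[(b)] If $\eta_-<\eta<\eta_+$, there is a pair of equally accurate teachers, used in turn, with $g>0$, and another such pair with $g<0$.
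\item[(c)] If $\kappa_-\Sigma\preceq\av{\|x\|^2xx^\top}\preceq\kappa_+\Sigma$ with $\kappa_->0$, then $1/\kappa_+\le\eta_-\le\eta_+\le1/\kappa_-$.
\item[(d)] $\eta_-=\eta_+$ if and only if the inputs are balanced. The common value is then $1/\kappa=\emax/2$.
\item[(e)] For teachers used at random with $D\ne0$, the gain $g$ is strictly decreasing in $\eta$, so it changes sign at most once.
\end{enumerate}
\end{theorem}

\begin{proof}
By Eqs.~\eqref{eq:P} and \eqref{eq:H}, the matrix $H$ is continuous and strictly decreasing in $\eta$, and tends to $\Sigma$ as $\eta\to0$. Let $\eta_-$ and $\eta_+$ be the zeros of its smallest and largest eigenvalues. If one of these zeros does not exist, use $\emax$ in its place.

(a) We have $H\succ0$ below $\eta_-$ and $H\prec0$ above $\eta_+$, which gives the signs. Equation~\eqref{eq:mu} implies $B^{m+1}-B^m=d^{m+1}-(I-\eta\Sigma)d^m$. Thus $\|B^{m+1}-B^m\|^2\le2\|d^{m+1}\|^2+2\|d^m\|^2$, which gives the lower bound.

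To locate $\emax/2$, use at random the $2N$ teachers $A\pm\sqrt N\,W^{1/2}e_i$, where the $e_i$ are the coordinate vectors. For them $D=W$. Equations~\eqref{eq:W} and \eqref{eq:P} give $\tr(W\Sigma)=(1-\eta/\emax)\tr(W\cL(P))$. Equation~\eqref{eq:grand} becomes
\[
g=\tr(W\Sigma)\,\frac{\emax-2\eta}{\emax-\eta}.
\]
This changes sign at $\emax/2$, so (a) forces $\eta_-\le\emax/2\le\eta_+$.

(b) Here $H$ has eigenvalues of both signs. For any vector $d$, take $B^m=A+(-1)^m(I-\eta\Sigma/2)d$. Then $\mu^m=A-(-1)^m\eta\Sigma d/2$ solves Eq.~\eqref{eq:mu} with $d^m=(-1)^md$, and every other solution converges to this one. Hence $g=d^\top Hd$, which can have either sign.

(c) Let $Y=\Sigma-\eta\cT(I)$. Then $I-P=(\cL-\eta\cT)^{-1}(Y)$ and $H=Y+\eta\cT_0(I-P)$. So if $Y$ is definite, $H$ is definite with the same sign. Finally, $Y\succ0$ for $\eta<1/\kappa_+$ and $Y\prec0$ for $\eta>1/\kappa_-$.

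(d) For balanced inputs apply (c) with $\kappa_\pm=\kappa$. Conversely, if $\eta_-=\eta_+$, then $H=0$ at $\eta=\emax/2$. Since $\cL_\eta$ is invertible, $P=I$ there. Equation~\eqref{eq:P} then reads $\eta\cT(I)=\Sigma$, so the inputs are balanced.

(e) In Eq.~\eqref{eq:grand}, the factor $\tr(D\cT(P))$ is nondecreasing in $\eta$ and is at least $\frac12\av{\|x\|^2x^\top Dx}>0$.
\end{proof}

For centred Gaussian inputs, $\cT(I)=(\tr\Sigma)\Sigma+2\Sigma^2$. A single threshold therefore exists only if $\Sigma$ is a multiple of $I$. In the model of \cite{MO} its exact value is $N/(N+2)$.

Neither outer bound on $\eta_\pm$ can be improved. Let $N=2$ and $s>1$. With independent fair signs, let $x=(\pm s,\pm1)$ with probability $s^{-4}$, and $x=(\pm1,0)$ otherwise. From $P\succeq I/2$ we get $H\preceq\Sigma-\eta\cT(I)/2$, whose second diagonal entry gives $\eta_-\le2/(s^2+1)$. On the other hand, $\Sigma$ is diagonal and $\av{x_i^4}\le2\Sigma_{ii}$. For $X\succeq0$ we therefore have
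\[
\av{(x^\top Xx)^2}\le8\sum_iX_{ii}^2\av{x_i^4}\le16\tr(\Sigma X^2),
\]
so $\emax\ge1/8$. Mixing teachers can thus be harmful at an arbitrarily small fraction of the stability limit.

For the other extreme, let $x$ be uniform on $\{\pm2e_1,\pm e_2\}$. Then $\emax=1/2$ and $P=\operatorname{diag}\bigl(1/(2-4\eta),1/(2-\eta)\bigr)$. Hence $H_{22}>0$ at all stable rates, and $\eta_+=\emax$.

\medskip
For balanced inputs we can give the dependence on the teachers explicitly. Write $\Sigma=\sum_i\lambda_i\Pi_i$, with distinct eigenvalues $\lambda_i$ and spectral projections $\Pi_i$. Call an ensemble \emph{uniform} if
\[
\av{\|B_k-A\|_\Sigma^2}=E_B,\qquad \av{\|\Pi_i(B_k-B_{k'})\|_\Sigma^2}=2\delta_i\quad(k\ne k').
\]
This covers teachers drawn independently from any one distribution. It also covers the uniform ensembles of \cite{MO}, for which there is one eigenspace and $\delta_1=1-q$.

\begin{theorem}\label{th:balanced}
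In Setting I let the inputs be balanced and let $0<\eta<2/\kappa$.
\begin{enumerate}
\item[(a)] For a uniform ensemble with $K\ge2$,
\begin{equation}
\lim_{M\to\infty}\overline{E_J}=E_B+\frac{\eta\sigma^2\tr\Sigma}{2-\eta\kappa}
-\frac{2(1-\eta\kappa)}{2-\eta\kappa}\sum_i\delta_i\varphi_i .
\label{eq:uniform}
\end{equation}
For teachers used at random, $\varphi_i=1-1/K$. For teachers used in turn, $\varphi_i=(1-\rho_i^{K-1})/(1-\rho_i^K)$ with $\rho_i=1-\eta\lambda_i$.
\item[(b)] Suppose also that $\Sigma=I/N$ and $N\ge2$. Then $h=\eta/N$ and $\omega=1-h(2-\eta\kappa)$ lie in $(0,1)$. For every ensemble, every order and every step $M$,
\begin{equation}
E_J^M=F_M-(1-\eta\kappa)h^2\!\!\sum_{0\le n<m<M}\!\!\omega^{M-1-m}(1-h)^{m-1-n}\av{\|B^m-B^n\|_\Sigma^2},
\label{eq:alltime}
\end{equation}
where $F_M$ depends on the ensemble only through the numbers $\av{\|B_k-A\|^2}$ and $\av{(B_k-A)\cdot(J^0-A)}$.
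\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $P=I/(2-\eta\kappa)$ and $H=\gamma(2\Sigma-\eta\Sigma^2)$, where $\gamma=(1-\eta\kappa)/(2-\eta\kappa)$. At random, Eq.~\eqref{eq:grand} gives $g=2\gamma\tr(D\Sigma)=2\gamma(1-1/K)\sum_i\delta_i$.

For teachers used in turn, project all vectors onto the $i$th eigenspace and drop the index $i$. Extend $B^m$ periodically to negative $m$. Then $\mu^m$ converges to the periodic orbit $\sum_{j\ge1}(1-\rho)\rho^{j-1}B^{m-j}$. Let $\operatorname{av}$ denote the average over one period of this orbit. From $\operatorname{av}(\|\mu^{m+1}\|^2-\|\mu^m\|^2)=0$ we get $\operatorname{av}(2\mu^m\cdot d^m+\eta\lambda\|d^m\|^2)=0$. Consequently
\[
(2-\eta\lambda)\operatorname{av}\|d^m\|^2=2\operatorname{av}(B^m\cdot d^m)
=\sum_{j\ge1}(1-\rho)\rho^{j-1}\operatorname{av}\|B^m-B^{m-j}\|^2 .
\]
Multiply by $\gamma\lambda$ and take means. The terms with $K\mid j$ vanish, so this eigenspace contributes
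\[
2\gamma\delta\Bigl(1-\frac{(1-\rho)\rho^{K-1}}{1-\rho^K}\Bigr)=2\gamma\delta\varphi
\]
to $g$. Equation~\eqref{eq:balance} completes the proof.

(b) Since $\kappa\tr\Sigma=\av{\|x\|^4}\ge(\tr\Sigma)^2$, we have $\kappa\ge\tr\Sigma=1$. Hence $h<1$ and $0<h(2-\eta\kappa)\le1/(\kappa N)<1$. Subtracting $A$ from Eq.~\eqref{eq:rule} and squaring gives
\[
E_J^{m+1}=\omega E_J^m+h\eta(\kappa E_B^m+\sigma^2)+\frac{2h(1-\eta\kappa)}N\av{(B^m-A)\cdot(\mu^m-A)} .
\]
Insert
\begin{gather*}
\mu^m-A=(1-h)^m(J^0-A)+h\sum_{n<m}(1-h)^{m-1-n}(B^n-A),\\
2(B^m-A)\cdot(B^n-A)=\|B^m-A\|^2+\|B^n-A\|^2-\|B^m-B^n\|^2,
\end{gather*}
and iterate. The distances $\|B^m-B^n\|$ produce the sum in Eq.~\eqref{eq:alltime}, and the other terms form $F_M$.
\end{proof}

All $\varphi_i$ are positive, so the effect of each $\delta_i$ reverses at exactly $\eta=1/\kappa$. For teachers used at random, so does the effect of $K$. For teachers used in turn and $\rho_i>0$,
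\[
1-\varphi_i=\bigl(1+\rho_i^{-1}+\dots+\rho_i^{-(K-1)}\bigr)^{-1}.
\]
Thus $\varphi_i$ again increases with $K$, and it exceeds $1-1/K$. Taking turns is then better than random choice below the threshold and worse above it. Because $\kappa\ge\tr\Sigma$, the condition $\rho_i>0$ holds for all $\eta<1/\kappa$, and it holds for all stable $\eta$ if $\|\Sigma\|\le\frac12\tr\Sigma$. For $x\sim\mathcal N(0,I/N)$ and $N\to\infty$, Eq.~\eqref{eq:uniform} reduces to the steady error found in \cite{MO}.

Equation~\eqref{eq:alltime} needs neither a steady state nor uniform teachers. Suppose one distance $\|B_k-B_{k'}\|$ is increased while all other distances among $A$, $J^0$ and the teachers stay fixed. Once both teachers have been consulted, the error at every later step falls if $\eta<1/\kappa$ and rises if $\eta>1/\kappa$.

The alignment result of \cite{MO} holds for all inputs of Setting I. The dynamics do not involve $A$, so we may replace $A$ by $\bar B$ in Eq.~\eqref{eq:balance}. For teachers used at random or in turn,
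\[
\lim_{M\to\infty}\overline{\av{\|J^m-\bar B\|_\Sigma^2}}=\tr(D\Sigma)+\eta\sigma^2\tr(\Sigma P)-g .
\]
As $\eta\to0$ we have $g\to\tr(D\Sigma)$. At random this follows from Eq.~\eqref{eq:grand}. In turn it holds because $H\to\Sigma$ and the periodic orbit of $\mu^m$ shrinks to $\bar B$. The student therefore approaches $\bar B$ in time-averaged mean square. For teachers of equal length with direction cosines $R_B>0$ and $q$, the cosine between $\bar B$ and $A$ is $R_B/\sqrt{q+(1-q)/K}$. It tends to one as $K\to\infty$ if $q=R_B^2$.

\medskip
Next we keep the inputs of \cite{MO} and vary the loss.

\begin{theorem}\label{th:losses}
In Setting II, fix $K\ge2$ and $|R_B|<1$. Every $f$ belongs to exactly one of the following classes.
\begin{enumerate}
\item[(i)] $f(r)=a\sgn r$ with $a>0$. Variety helps at every steady state, for every $\eta>0$.
\item[(ii)] $f(r)=ar$ for $|r|>\tau$ and $f(r)=0$ for $|r|<\tau$, with $a>0$ and $\tau\ge0$. A steady state exists exactly when $\eta<2/a$, and it is unique and stable. Variety helps for $\eta<1/a$ and hurts for $\eta>1/a$.
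\item[(iii)] All other $f$. There are a learning rate, a noise variance and two values of $q$ such that variety helps at a stable steady state for one value and hurts at a stable steady state for the other.
\end{enumerate}
\end{theorem}

\begin{proof}
In class (i), $\Phi(S)=a\sqrt{\pi S/2}$. At a steady state, $\eta\Phi'=\eta\Phi/(2S)=(S-U)/S<1$. In class (ii), $f(r)^2=arf(r)$ almost everywhere, so $\Phi(S)=aS$. Both claims now follow from Eqs.~\eqref{eq:steady} and \eqref{eq:slope}.

For any other $f$, Lemma~\ref{lem:phi} in Appendix~\ref{ap:phi} shows that $2S\Phi'(S)>\Phi(S)$ on an open interval and that $\Phi$ is not affine. By analyticity, this interval contains a point $S_0$ with $\Phi''(S_0)\ne0$. Put
\[
\eta=1/\Phi'(S_0)>0,\qquad U(S)=S-\eta\Phi(S)/2 .
\]
Then $U(S_0)>0$. Every $S$ near $S_0$ is thus a stable steady state for $U=U(S)$, and $1-\eta\Phi'(S)$ changes sign at $S_0$.

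It remains to realize these values of $U$. Every $V\in(0,1-R_B^2)$ comes from an ensemble: take $[\bar B,\bar B]=1-V$ and $[A,\bar B]=R_B$, and let the $B_k-\bar B$ form a regular simplex orthogonal to $A$ and $\bar B$. Choose $\sigma^2\ge0$ so that $U(S_0)-\sigma^2$ lies in this range. All nearby values of $U$ are then obtained by changing $q$ alone.
\end{proof}

A loss in class (iii) may have several steady states, and the theorem does not say which one a given initial student reaches. The Huber loss is in class (iii), as is $|r|^p$ for $p>1$, $p\ne2$. For the loss $|r|^p$ we have $\Phi\propto S^{p/2}$, so variety helps exactly when $(p-1)(S-U)<U$.

For class (i) the conclusion extends to the whole learning curve.

\begin{theorem}\label{th:abs}
In Setting II let $f(r)=\sgn r$. For every $\eta>0$ and every $0<t\le\infty$, the error $E_J(t)$ is strictly decreasing in $V$ at fixed $R_B$ and $\sigma^2$. With $c=\eta\sqrt{\pi/8}$,
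\begin{equation}
E_J(\infty)=2(1-R_B)-V+\frac c2\Bigl(c+\sqrt{c^2+4(V+\sigma^2)}\Bigr).
\label{eq:abs}
\end{equation}
\end{theorem}

\begin{proof}
Here $\alpha=\sqrt{2/(\pi S)}$ and $dS/dt=\eta^2-2\eta\alpha(S)(S-U)$. The right side decreases in $S$ and vanishes when $S-U=c\sqrt S$. So $S$ converges to this root and $\theta\to1$. Equation~\eqref{eq:EJ} gives Eq.~\eqref{eq:abs}, whose derivative in $V$ is $-1+c/\sqrt{c^2+4U}<0$.

For finite $t$ put $y=\partial S/\partial V$ and $w=\partial\theta/\partial V$. Both vanish at $t=0$. Differentiating Eq.~\eqref{eq:red} and using $\alpha'=-\alpha/(2S)$, we find
\[
\frac{dy}{dt}=\eta\alpha\Bigl\{2-\Bigl(1+\frac US\Bigr)y\Bigr\},\qquad
\frac{dw}{dt}=-\eta\alpha\Bigl\{w+\frac{(1-\theta)y}{2S}\Bigr\}.
\]
The first equation shows that $y>0$ for $t>0$. By Eq.~\eqref{eq:EJ},
\[
\zeta=\frac{\partial E_J}{\partial V}=y-2\theta+2(1-V-R_B)w .
\]
The equations for $y$, $\theta$ and $w$ combine into
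\[
\frac{d\zeta}{dt}+\eta\alpha\zeta=-\frac{\eta\alpha y}S\bigl\{\sigma^2+\theta V+(1-\theta)(1-R_B)\bigr\}.
\]
For $t>0$ the right side is negative, since $0<\theta<1$, $R_B\le1$ and $U>0$. As $\zeta(0)=0$, an integrating factor gives $\zeta(t)<0$ for all $t>0$.
\end{proof}

The alignment result survives here too. In the steady state $[J,J]=1-V+(S-U)$, and $S-U\to0$ as $\eta\to0$. The cosine between $J$ and $A$ therefore tends to $R_B/\sqrt q$ as $\eta\to0$ and $K\to\infty$, for $q>0$.

These results have a common interpretation. Variety moves the centre $\bar B$ toward the true teacher, which lowers the error by $V$. It also acts on the student as extra label noise of variance $V$. One more unit of noise costs $\eta\Phi'/(2-\eta\Phi')$ units of error, and this cost reaches one when $\eta\Phi'$ is half its value at instability. With unbalanced inputs, the cost depends on the directions in which the teachers disagree, and the threshold spreads into an interval.

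With the absolute loss, disagreement cannot enlarge the updates, and the cost stays below one. This does not make that loss the most efficient one. By the Cauchy--Schwarz inequality $\beta\ge S\alpha^2$, so every steady state has $(S-U)/S\ge\eta\alpha/2$, with equality for the squared loss. At an equal relaxation rate $\eta\alpha$, the squared loss thus leaves the smallest residual error.

\section{Conclusion}
We have found the range of validity of the reversal law in two directions. For the squared loss, every input distribution with finite fourth moments has two sharp thresholds, one on each side of half the stability limit. They apply to all dimensions, ensembles and orders, and they merge exactly for balanced inputs. For white Gaussian inputs and uniform teachers in the thermodynamic limit, a reversal point independent of the teachers characterizes the squared loss up to a dead zone. The absence of any reversal characterizes the absolute loss, for which variety is beneficial at all learning rates and all times. We have not treated general inputs and general losses simultaneously.

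\appendix
\section{Convergence of the order parameters}\label{ap:limit}
We use the standard martingale argument for self-averaging \cite{RU,BGJ}. We include it because $f$ may be discontinuous and the order may be cyclic.

Let $\xi^m$ be the vector of order parameters at step $m$. Write Eqs.~\eqref{eq:ode1}--\eqref{eq:ode2} as $d\xi/dt=G(\xi)$ with $G=K^{-1}\sum_kG_k$. Let $\xi(t)$ be the solution on $[0,t_0]$. Since $S>U>0$ along it, it has a compact neighbourhood on which the $S_k$ are bounded away from zero and the $G_k$ are bounded and Lipschitz. Stop the process when it leaves this neighbourhood. Condition on $A$, the $B_k$ and $J^0$, whose overlaps are within $o(1)$ of their limits with probability tending to one.

The increments of $[w,J]$ and $[J,J]$ are
\[
\frac{\eta f(r)\,w\cdot x}N\qquad\text{and}\qquad
\frac{2\eta f(r)\,J\cdot x+\eta^2f(r)^2\|x\|^2}N .
\]
Given the past and $k_m=k$, we have $r\sim\mathcal N(0,S_k)$. For $v=w$ or $v=J$, the pair $(r,v\cdot x)$ is jointly Gaussian with covariance $[v,B_k-J]$. Regression on $r$ gives
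\[
\av{f(r)\,v\cdot x}=\alpha(S_k)[v,B_k-J].
\]
Since $\|x\|^2$ has mean one and variance $2/N$, the Cauchy--Schwarz inequality gives $\av{f(r)^2\|x\|^2}=\beta(S_k)+O(N^{-1/2})$. So the increment of $\xi^m$ has conditional mean $(G_k(\xi^m)+o(1))/N$. By the polynomial growth of $f$, its conditional second moment is $O(N^{-2})$. Both estimates are uniform before stopping.

For teachers used at random, averaging over $k_m$ replaces $G_k$ by $G$. For teachers used in turn, $\xi^m$ moves by $O(1/N)$ in mean during one round of $K$ steps. Replacing $G_{k_m}$ by $G$ then costs $O(N^{-2})$ in mean per complete round and $O(1/N)$ for an incomplete round, hence $O(1/N)$ in total.

By Doob's inequality, the supremum of the martingale part over $t_0N$ steps has second moment $O(1/N)$. Gronwall's inequality now gives $\sup_m|\xi^m-\xi(m/N)|\to0$ in probability, up to and including the stopping time. It follows that, with probability tending to one, the process is not stopped before step $t_0N$.

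\section{Stability of the steady states}\label{ap:stab}
Use the coordinates $[A,J]$, $[\bar B,J]$, $\bar S=K^{-1}\sum_kS_k$ and $c_k=[B_k-\bar B,J]$. Then $\sum_kc_k=0$ and $S_k=\bar S-2c_k$. Equations~\eqref{eq:ode1}--\eqref{eq:ode2} give
\begin{align*}
\frac{dc_k}{dt}&=\frac\eta K\sum_{k'}\alpha(S_{k'})\Bigl\{(1-q)\Bigl(\mathbf 1_{k=k'}-\frac1K\Bigr)-c_k\Bigr\},\\
\frac{d\bar S}{dt}&=\frac1K\sum_k\bigl\{2\eta\alpha(S_k)(c_k-\bar S+U)+\eta^2\beta(S_k)\bigr\}.
\end{align*}
At a steady state the linearization is diagonal. Its eigenvalues are $-\eta\alpha$ for $[A,J]$ and $[\bar B,J]$, then $-\eta\alpha(2-\eta\Phi')$ for $\bar S$, and, if $K\ge2$,
\[
-\eta\Bigl(\alpha+\frac{2(1-q)}K\alpha'\Bigr)
\]
for the $c_k$. The function $\sqrt S\alpha(S)=\langle Zf(\sqrt SZ)\rangle$ is nondecreasing, so $2\alpha'\ge-\alpha/S$. Also $(1-q)/K\le V<S$. The last eigenvalue is therefore negative. All eigenvalues are negative exactly when $\eta\Phi'<2$.

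\section{Two properties of the function $\Phi$}\label{ap:phi}
\begin{lemma}\label{lem:phi}
(a) If $f$ is not in class (i), then $2S\Phi'(S)>\Phi(S)$ on some open interval. (b) If $\Phi$ is affine, then $f$ is in class (ii).
\end{lemma}

\begin{proof}
(a) The hypothesis means that $f(0+)<f(\infty)\le\infty$. Put
\[
\Psi(s)=\frac{\Phi(s^2)}s=\frac{\av{f(sZ)^2}}{\av{Zf(sZ)}} .
\]
We show that $\Psi(0+)=\sqrt{\pi/2}\,f(0+)$ and $\Psi(\infty)=\sqrt{\pi/2}\,f(\infty)$. Then $\Psi'>0$ on some interval, which is the assertion.

For bounded $f$, the limit at infinity follows by dominated convergence. For unbounded $f$, the Cauchy--Schwarz inequality gives $\Psi(s)\ge\av{f(sZ)^2}^{1/2}\to\infty$.

If $f(0+)>0$, the limit at zero also follows by dominated convergence. Suppose $f(0+)=0$. Fix $\varepsilon>0$, and fix $r_0$ with $f(r_0/2)>0$. There is a constant $C$ such that $|f(r)|\le\varepsilon+C|r|$ for $|r|\le r_0$. For $s\le1$,
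\[
\av{f(sZ)^2}\le\varepsilon\av{|f(sZ)|}+Cs\av{Zf(sZ)}+\av{f(Z)^4}^{1/2}e^{-r_0^2/(4s^2)} .
\]
The last term bounds the contribution of $s|Z|>r_0$, by the Cauchy--Schwarz inequality. Since $|f(sZ)|$ is nondecreasing in $|Z|$, Chebyshev's association inequality gives $\av{Zf(sZ)}\ge\sqrt{2/\pi}\av{|f(sZ)|}$. Restricting to $s|Z|>r_0/2$ gives
\[
\av{Zf(sZ)}\ge\sqrt{2/\pi}\,f(r_0/2)\,e^{-r_0^2/(8s^2)} .
\]
Together these imply $\limsup_{s\to0}\Psi(s)\le\varepsilon\sqrt{\pi/2}$. Hence $\Psi(0+)=0$.

(b) Suppose $\beta(S)=(aS+b)\alpha(S)$ for all $S>0$. Let $p_S$ be the density of $\mathcal N(0,S)$, and let $df$ be the Stieltjes measure of $f$. Then
\[
\beta=\int f^2p_S\,dr,\qquad S\alpha=\int rf\,p_S\,dr,\qquad \alpha=\int p_S\,df,
\]
the last by integration by parts. Consider the signed measure
\[
\nu=(f^2-arf)\,dr-b\,df .
\]
It is even, its total variation grows at most polynomially, and $\int e^{-r^2/(2S)}d\nu=0$ for all $S>0$. Uniqueness of the Laplace transform in the variable $r^2$ gives $\nu=0$.

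If $b\ne0$, then $f$ is locally absolutely continuous and satisfies $bf'=f\,(f-ar)$ with $f(0)=0$. Gronwall's inequality forces $f\equiv0$, which is excluded. So $b=0$, and $a>0$ because $\Phi>0$. Now $f(r)\in\{0,ar\}$ almost everywhere. Let $\tau=\sup\{r\ge0:f(r)=0\}$, which is finite. By monotonicity, $f=0$ on $[0,\tau)$ and $f(r)=ar$ on $(\tau,\infty)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Saad} D. Saad (ed.), \emph{On-line Learning in Neural Networks}, Cambridge University Press (1998).
\bibitem{MO} S. Miyoshi and M. Okada, Statistical mechanics of online learning for ensemble teachers, arXiv:physics/0601162.
\bibitem{UMO} H. Utsumi, S. Miyoshi and M. Okada, Statistical mechanics of nonlinear on-line learning for ensemble teachers, arXiv:0705.2318.
\bibitem{HH} T. Hirama and K. Hukushima, On-line learning of an unlearnable true teacher through mobile ensemble teachers, arXiv:0805.1480.
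\bibitem{HM} K. Hara and S. Miyoshi, Statistical mechanics of on-line ensemble teacher learning through a novel perceptron learning rule, arXiv:1608.06562.
\bibitem{HaraHino} K. Hara and H. Hino, Knowledge distillation under teacher misspecification: an order-parameter analysis of the gap between teacher mimicry and task performance, arXiv:2608.29472.
\bibitem{LiCai} R. Li and X. Cai, Accuracy is not value: choosing weak supervisors by what the student inherits, arXiv:2611.08959.
\bibitem{Sayed} A. H. Sayed, \emph{Fundamentals of Adaptive Filtering}, Wiley (2003).
\bibitem{ST} N. Shlezinger and K. Todros, Performance analysis of LMS filters with non-Gaussian cyclostationary signals, arXiv:1708.00635.
\bibitem{DB} A. D\'efossez and F. Bach, Constant step size least-mean-square: bias-variance trade-offs and optimal sampling distributions, arXiv:1412.0156.
\bibitem{BM} F. Bach and E. Moulines, Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$, arXiv:1306.2119.
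\bibitem{Val} S. Valeyre, Critical step size of stochastic gradient descent for a linear neuron: an exact solution and the role of the input spectrum, arXiv:2611.30880.
\bibitem{AS} T. Y. Al-Naffouri and A. H. Sayed, Adaptive filters with error nonlinearities: mean-square analysis and optimum design, EURASIP J. Appl. Signal Process. (2001), no.~4, 192--205.
\bibitem{MC} V. J. Mathews and S. H. Cho, Improved convergence analysis of stochastic gradient adaptive filters using the sign algorithm, IEEE Trans. Acoust. Speech Signal Process. 35 (1987) 450--454.
\bibitem{HSK} B. Hassibi, A. H. Sayed and T. Kailath, $H^\infty$ optimality of the LMS algorithm, IEEE Trans. Signal Process. 44 (1996) 267--280.
\bibitem{CLW} N. Cesa-Bianchi, P. M. Long and M. K. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, IEEE Trans. Neural Networks 7 (1996) 604--619.
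\bibitem{KV} A. Krogh and J. Vedelsby, Neural network ensembles, cross validation, and active learning, Advances in Neural Information Processing Systems 7 (1995).
\bibitem{RU} G. Reents and R. Urbanczik, Self-averaging and on-line learning, Phys. Rev. Lett. 80 (1998) 5445.
\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath, High-dimensional limit theorems for SGD: effective dynamics and critical scaling, arXiv:2206.04030.
\end{thebibliography}

\end{document}
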